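\documentclass[a4paper,12pt]{article}
\usepackage[left=3cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rv}{\mathcal{R}}
\newcommand{\Ct}{\mathcal{C}^2}
\newcommand{\retr}{\mathrm{R}}
\newcommand{\dM}{\partial_{\mathcal{M}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
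\newcommand{\grad}{\operatorname{grad}}
\newcommand{\pmin}{p_{\min}}

\title{A Nonmonotone Descent Method for Definable\\ Lipschitz Functions over Submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kanzow and Lehmann proved convergence and rates for a nonmonotone subgradient method on a submanifold, provided that the objective is upper-$\Ct$ and has the Kurdyka--{\L}ojasiewicz property. We add null steps to their method and remove the upper-$\Ct$ assumption for all locally Lipschitz objectives that are definable in an o-minimal structure. Every sequence of iterates with an accumulation point has finite length and converges to a Clarke stationary point. One additional function value per iteration makes the limit Fr\'echet stationary. For subanalytic objectives we obtain rates of the same form as in the upper-$\Ct$ case, and the theorem for that case is recovered. The main tool is a Kurdyka--{\L}ojasiewicz inequality for convex combinations of linearizations. We also give applications to min-max functions, to projected subgradient methods on closed sets and to nonconvex bundle methods.
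\end{abstract}

\section{Introduction}

Let $\M$ be an embedded submanifold of a Euclidean space $\X$. We study the problem
\begin{equation}\label{eq:prob}
  \min_{x\in\M}\varphi(x),
\end{equation}
where $\varphi$ is locally Lipschitz continuous and is accessed through function values and single subgradients. Examples include clustering with unsquared distances, multidimensional scaling with an absolute-value loss, and sparse models on the Stiefel manifold. Such objectives have convex kinks, often together with concave ones, so they do not satisfy a descent lemma.

Our starting point is the method of Kanzow and Lehmann \cite{KL}, which builds on \cite{ACPT}. Given a retraction $\retr$, a subgradient $w^k$ and a related direction $d^k$, it reduces a stepsize $\tau$ until
\begin{equation}\label{eq:armijo}
  \varphi\big(\retr_{x^k}(\tau d^k)\big)\le \Rv_k+\sigma\tau\langle w^k,d^k\rangle,
\end{equation}
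where $\Rv_k$ is the averaged reference value of Zhang and Hager \cite{ZH}. Suppose that $\varphi$ is upper-$\Ct$ and that the Kurdyka--{\L}ojasiewicz (KL) property holds at an accumulation point. Then the whole sequence converges to a stationary point, at a rate determined by the KL exponent \cite[Theorems 4.4 and 4.5]{KL}. Kanzow, Kr\"uger and Lehmann \cite{KKL} subsequently treated upper-$\Ct$ functions on closed sets and proved criticality of accumulation points.

The upper-$\Ct$ property ensures that a short step certifies a small subgradient. A relative error condition of this kind underlies the abstract KL theory, in its monotone form \cite{ABS} as well as in the nonmonotone forms of Qian et al.\ \cite{QTPQ} and of Liu, Mordukhovich and Shen \cite{LMS}. It cannot be expected of a black-box method at a convex kink: for $\varphi(x)=|x|$, all subgradients away from the minimizer have norm one.

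Several other results address nonsmooth objectives. Noll \cite{Noll} and Hosseini \cite{Hos} prove convergence of the iterates for KL functions with a strict standard model, such as upper-$\mathcal C^1$ functions. Atenas et al.\ \cite{ASSS} treat weakly convex functions under an error bound. Bundle methods apply to general semismooth functions \cite{Mif82,Kiw,SZ}, also on manifolds \cite{HNP}, but these works concern accumulation points. Lai and Song \cite{LS} show that bounded subgradient sequences with prescribed stepsizes of order $1/k$ converge for Lipschitz functions definable in polynomially bounded structures; see \cite{CS} for another proof and for stationarity rates. Such sequences can have infinite length, as they do for $|x|$.

We supplement \eqref{eq:armijo} by null steps, which are taken only if the stepsize becomes too small. Our main result, Theorem~\ref{thm:main}, gives finite length and convergence for every locally Lipschitz function that is definable in an arbitrary o-minimal structure. It needs no descent lemma, weak convexity, Clarke regularity or known decomposition of $\varphi$. For subanalytic functions it also gives polynomial or linear rates. For upper-$\Ct$ and lower-$\Ct$ functions, the KL property suffices in place of definability and the rates are exactly those of \cite{KL}. We are not aware of an earlier finite-length theorem of this generality for a black-box descent method, even for $\M=\X$.

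The null steps are assembled from classical ingredients: subgradient aggregation \cite{Kiw}, the locality measure of \cite{Mif82,SZ}, and a bisection on mean slopes as in \cite{KoL}. The new ingredient is Theorem~\ref{thm:kl}, a KL inequality for convex combinations of linearizations taken at different points. Its proof adapts the curve argument of Kurdyka \cite{Kur}. The idea of applying a KL inequality to a model value appears, for structured problems, in \cite{BP,LPT}.

Section~\ref{sec:back} collects the required background. Section~\ref{sec:alg} describes the method and its accumulation points. The new inequality and the main theorem are proved in Section~\ref{sec:kl}. Section~\ref{sec:app} contains applications, and Section~\ref{sec:final} discusses what remains open.

Notation: The scalar product and norm of $\X$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $A^*$ is the adjoint of a linear map $A$. For a set $S$, we write $\conv S$, $\dist(\cdot,S)$ and $\delta_S$ for its convex hull, distance function and indicator function. We put $\overline\R:=(-\infty,+\infty]$ and $\Phi:=\varphi+\delta_\M$. Accumulation points are always understood to be feasible.

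\section{Background Material}\label{sec:back}

\subsection{Tools from Variational Analysis}

We use the Fr\'echet subdifferential $\hat\partial$, the limiting subdifferential $\partial$ and the limiting normal cone $N_D=\partial\delta_D$, see \cite{RW}. For a locally Lipschitz function, $\partial_C\varphi=\conv\partial\varphi$ is the Clarke subdifferential.

A function is \emph{lower-$\Ct$} if it is locally the difference of a convex function and a multiple of $\|\cdot\|^2$, and \emph{upper-$\Ct$} if its negative is lower-$\Ct$, cf.\ \cite[Theorem 10.33]{RW}. A locally Lipschitz function $\varphi$ is \emph{semismooth} if it is directionally differentiable and
\[
  \langle w^j,h\rangle\to\varphi'(x;h)\quad\text{whenever}\quad
  t_j\downarrow0,\ \ h^j\to h,\ \ w^j\in\partial_C\varphi(x+t_jh^j).
\]
Convex and smooth functions are semismooth, and the property is preserved by composition \cite{Mif77}. In particular, upper-$\Ct$ and lower-$\Ct$ functions are semismooth.

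\begin{definition}
A \emph{desingularization function} is a continuous concave function $\chi:[0,\eta]\to[0,\infty)$, $\eta>0$, with $\chi(0)=0$ and with a continuous positive derivative on $(0,\eta)$. The function $\Phi$ has the \emph{KL property} at $x^*$ if, for some such $\chi$,
\[
  \chi'\big(\Phi(x)-\Phi(x^*)\big)\dist\big(0,\partial\Phi(x)\big)\ge1
\]
for all $x$ near $x^*$ with $0<\Phi(x)-\Phi(x^*)<\eta$. We say that $\chi$ has \emph{exponent} $\theta\in(0,1]$ if $\chi'(t)=O(t^{\theta-1})$ as $t\downarrow0$.
\end{definition}

\subsection{Submanifolds and Retractions}

Throughout, $\M$ is a smooth embedded submanifold and $P_x$ is the orthogonal projection onto the tangent space $T_x\M$. A \emph{retraction} is a $\Ct$ map $\retr:T\M\to\M$ with $\retr_x(0)=x$ and $D\retr_x(0)=\mathrm{id}$. If $x$ ranges over a compact subset of $\M$ and $\xi\in T_x\M$ is bounded, Taylor's theorem gives a constant $C$ such that, for all $w\in\X$,
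\begin{equation}\label{eq:retr}
\begin{gathered}
  \|\retr_x(\xi)-x\|\le C\|\xi\|,\qquad \|\retr_x(\xi)-x-\xi\|\le C\|\xi\|^2,\\
  \|D\retr_x(\xi)^*w-P_xw\|\le C\|\xi\|\,\|w\|.
\end{gathered}
\end{equation}
Likewise, for $y,z\in\M$ near a given point,
\begin{equation}\label{eq:normal}
  \|(I-P_y)(z-y)\|\le C\|z-y\|^2 .
\end{equation}

Let $\varphi$ be locally Lipschitz on an open superset of $\M$. Its \emph{projectional subdifferential} is $\dM\varphi(x):=\partial\Phi(x)\cap T_x\M$. This map has nonempty values, is locally bounded, has a closed graph over $\M$ and satisfies $\dM\varphi(x)\subseteq P_x\partial\varphi(x)$, see \cite[Section 2.2]{KL}. We call $x$
\begin{itemize}[itemsep=0pt]
\item \emph{Fr\'echet stationary} if $0\in\hat\partial\Phi(x)$,
\item \emph{stationary} if $0\in\dM\varphi(x)$, as in \cite{KL},
\item \emph{Clarke stationary} if $0\in\conv\dM\varphi(x)$.
\end{itemize}
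Each property implies the next one. If $\varphi$ is upper-$\Ct$ near $x^*$, the subgradient inequality for convex functions and \eqref{eq:normal} give $\kappa>0$ with
\begin{equation}\label{eq:upper}
  \varphi(z)\le\varphi(y)+\langle w,z-y\rangle+\kappa\|z-y\|^2
\end{equation}
for all $y,z\in\M$ near $x^*$ and $w\in\dM\varphi(y)$. If $\varphi$ is lower-$\Ct$ near $x^*$, we obtain in the same way
\begin{equation}\label{eq:lower}
  \varphi(z)\ge\varphi(y)+\langle w,z-y\rangle-\kappa\|z-y\|^2 .
\end{equation}

\subsection{Definable Functions}

The word \emph{definable} refers to a fixed o-minimal structure on the real field. Examples are the semialgebraic sets, the globally subanalytic sets, and the structure generated by the latter and the exponential function. We use the following facts from \cite{DM}.
\begin{enumerate}[label=(D\arabic*),itemsep=0pt]
\item Sets described by first-order formulas in definable data are definable. Definable subsets of $\R$ are finite unions of points and intervals.
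\item A definable function on an interval is $\mathcal C^1$ and monotone on each of finitely many open subintervals that cover all but finitely many points.
\item A definable set-valued map with nonempty values has a definable selection.
\item The finite members of a definable family have bounded cardinality.
\item A positive, globally subanalytic function on $(0,\eta)$ is asymptotic to $ct^q$ as $t\downarrow0$, for some $c>0$ and $q\in\mathbb Q$.
\end{enumerate}
We call $\Phi$ \emph{definable near $x^*$} if $\Phi+\delta_B$ is definable for a closed ball $B$ around $x^*$. If the structure is the globally subanalytic one, we say \emph{subanalytic near $x^*$}. This includes all semialgebraic problems. Locally Lipschitz definable functions are semismooth \cite{BDL}.

\begin{lemma}\label{lem:chain}
Let $h:\X\to\overline\R$ be lower semicontinuous and definable, and let $y$ be a definable curve in its domain. Then, for all but finitely many $t$,
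\[
  (h\circ y)'(t)=\langle w,\dot y(t)\rangle\qquad\text{for all }w\in\conv\partial h(y(t)).
\]
\end{lemma}

\begin{proof}
By the projection formula \cite[Proposition 4 and Corollary 9]{BDLS}, the domain of $h$ is a finite union of definable $\mathcal C^1$ manifolds with the following property: the restriction of $h$ to each of them is $\mathcal C^1$, and every subgradient of $h$ projects onto the Riemannian gradient of this restriction. By (D1) and (D2), near all but finitely many $t$ the curve is $\mathcal C^1$ and stays in one of these manifolds.
\end{proof}

\section{Descent Method and Global Convergence}\label{sec:alg}

The following assumption is in force whenever we discuss our method.

\begin{assumption}\label{as:main}
The function $\varphi$ is locally Lipschitz and semismooth on an open superset of $\M$. There are $a,b>0$ such that the chosen subgradients $w^k$ and directions $d^k\in T_{x^k}\M$ satisfy
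\begin{equation}\label{eq:dir}
  \langle w^k,d^k\rangle\le-a\|d^k\|^2,\qquad \|w^k\|\le b\|d^k\|.
\end{equation}
\end{assumption}

The conditions \eqref{eq:dir} are those of \cite{KL}. We first recall why backtracking alone is not enough. The effect is well known for monotone methods \cite{AO}, and averaging does not remove it.

\begin{example}\label{ex:jam}
Let $\varphi(x)=A|x_1|+|x_2|$ on $\R^2$. Apply the method of \cite{KL} with $d^k=-w^k$, trial stepsizes $1,\beta,\beta^2,\dots$ and averaging weights at least $\pmin$. Start at $(x_1^0,1)$, where $x_1^0\in(0,1)$ lies outside the countable set $A\,\mathbb Z[\beta]$. Then $x_1^k\ne0$ for all $k$. As long as $x_2^k>0$, we have $x_2^{k+1}=x_2^k-\tau_k$ and $\Rv_k-\Rv_{k+1}\ge\pmin\sigma\tau_k(A^2+1)$. Since $0\le\Rv_k\le A+1$, induction gives $\sum_k\tau_k\le1/2$ if $A$ is large. The iterates therefore converge to a point with $x_2\ge1/2$, which is not Clarke stationary.
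\end{example}

We will accept a short step only if subgradients at nearby points justify it.

\begin{definition}\label{def:cert}
Let $x\in\M$, let $\xi\in T_x\M$ with $\|\xi\|\le\max\{\|w'\|\mid w'\in\dM\varphi(x)\}$, and let $w\in\dM\varphi(\retr_x(\xi))$. The pair $(u,\gamma)$ given by
\[
  u:=D\retr_x(\xi)^*w,\qquad
  \gamma:=\max\Big\{\varphi(x)-\varphi(\retr_x(\xi))+\langle u,\xi\rangle,\ \tfrac14\|\xi\|^2\Big\}
\]
is called a \emph{cut} at $x$. A \emph{certificate} at $x$ is a convex combination $(g,\alpha)$ of cuts at $x$. Its \emph{size} is $v:=\|g\|^2+\alpha$.
\end{definition}

For example, $(w,0)$ is a certificate for each $w\in\dM\varphi(x)$. For $x$ in a compact set, the vectors $u$ of all cuts are bounded in norm by a constant, which we denote by $G$.

It is convenient to express certificates in the ambient space. Given a point $z$, finitely many pairs $(y_i,w_i)$ and weights $\lambda_i\ge0$ with sum one, put
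\begin{equation}\label{eq:agg}
\begin{gathered}
  \ell:=\sum_i\lambda_i\big(\varphi(y_i)+\langle w_i,z-y_i\rangle\big),\\
  \bar w:=\sum_i\lambda_iw_i,\qquad s:=\Big(\sum_i\lambda_i\|y_i-z\|^2\Big)^{1/2}.
\end{gathered}
\end{equation}
We call $(\ell,\bar w,s)$ an \emph{aggregate} of $\varphi$ at $z$.

\begin{lemma}\label{lem:ambient}
Let $x^*\in\M$.
\begin{enumerate}[label=(\alph*)]
\item For every neighborhood $V\subseteq\M$ of $x^*$ there are a neighborhood $U\subseteq V$ of $x^*$ and $C>0$ with the following property. For each certificate of size $v$ at a point $x\in U$, there is an aggregate at $x$ with $y_i\in V$, $w_i\in\dM\varphi(y_i)$ and
\begin{equation}\label{eq:ambient}
  \|P_x\bar w\|+s\le C\sqrt v,\qquad \varphi(x)-Cv\le\ell\le\varphi(x)+C\sqrt v .
\end{equation}
\item If there are certificates of sizes $v_j\to0$ at points $x^j\to x^*$, then $x^*$ is Clarke stationary.
\end{enumerate}
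\end{lemma}

\begin{proof}
(a) Choose a compact neighborhood $U$ and $\rho>0$ such that $\retr_x(\xi)\in V$ for $x\in U$ and $\|\xi\|\le\rho$. Write $(g,\alpha)=\sum_i\lambda_i(u_i,\gamma_i)$, where the $i$th cut comes from $\xi_i$ and $w_i$. Put
\[
  y_i:=\retr_x(\xi_i),\qquad e_i:=\varphi(x)-\varphi(y_i)+\langle w_i,y_i-x\rangle .
\]
The points $y_i$ lie in a fixed compact set, on which $\varphi$ is Lipschitz and $\dM\varphi$ is bounded. Moreover,
\[
  e_i\le\gamma_i+\langle w_i,y_i-x-\xi_i\rangle+\langle P_xw_i-u_i,\xi_i\rangle .
\]
Hence \eqref{eq:retr} gives a constant $C_1$ with
\[
  \|y_i-x\|+\|u_i-P_xw_i\|+|e_i|\le C_1\|\xi_i\|,\qquad e_i\le\gamma_i+C_1\|\xi_i\|^2 .
\]
If $\|\xi_i\|>\rho$, replace $(y_i,w_i)$ by $(x,w)$ for some $w\in\dM\varphi(x)$, so that $e_i$ becomes zero. Both estimates remain true with a larger $C_1$, because $\|u_i-w\|\le2G\le2G\|\xi_i\|/\rho$. Now all $y_i$ lie in $V$. We have $\ell=\varphi(x)-\sum_i\lambda_ie_i$ and $\sum_i\lambda_i\|\xi_i\|^2\le4\alpha$, hence also $\sum_i\lambda_i\|\xi_i\|\le2\sqrt\alpha$. Averaging the estimates gives \eqref{eq:ambient}.

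(b) Given $\varepsilon>0$, choose $V$ such that all projectional subgradients on $V$ are within $\varepsilon$ of the compact set $S:=\conv\dM\varphi(x^*)\subseteq T_{x^*}\M$. By (a), there are $\bar w^j$ within $\varepsilon$ of $S$ such that $P_{x^j}\bar w^j\to0$. Since $P_{x^j}\to P_{x^*}$, it follows that $\dist(0,S)\le\varepsilon$.
\end{proof}

We next show how to improve a certificate $(g,\alpha)$ of size $v>0$ at $x$ if the step $-g$ fails, that is, if
\begin{equation}\label{eq:fail}
  \varphi(\retr_x(-g))>\varphi(x)-v/4 .
\end{equation}
Define
\[
  y(t):=\retr_x(-tg),\qquad \psi(t):=\varphi(y(t))-\varphi(x)+tv/2,\qquad \psi^+:=\max\{\psi,0\}.
\]
Then $\psi(0)=0$ and $\psi(1)>v/4$. Our \emph{bisection} starts with the interval $[0,1]$. At the midpoint $t$ of the current interval, it computes a cut $(u,\gamma)$ with $\xi=-tg$. It returns this cut if
\begin{equation}\label{eq:bis}
  \psi(t)>0\qquad\text{and}\qquad v/2-\langle u,g\rangle>0 .
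\end{equation}
Otherwise it keeps a half of the interval on which the increment of $\psi^+$ is largest.

\begin{lemma}\label{lem:bis}
Suppose that \eqref{eq:fail} holds and that $\|g\|\le\|w\|$ for some $w\in\dM\varphi(x)$. Then the bisection terminates with a cut that satisfies
\begin{equation}\label{eq:cut}
  \langle u,g\rangle+\gamma\le\tfrac34v .
\end{equation}
If $\varphi$, $\M$ and $\retr$ are definable, it visits at most $K+\log_2(2+4G^2/v)$ midpoints, where $K$ depends only on $\varphi$, $\M$ and $\retr$.
\end{lemma}

\begin{proof}
The mean slope of $\psi^+$ on the current interval never decreases, so it always exceeds $v/4$. For a cut at $t$ obtained from $P_{y(t)}\tilde w$ with $\tilde w\in\partial\varphi(y(t))$, we have $-\langle u,g\rangle=\langle\tilde w,\dot y(t)\rangle$. By semismoothness, $v/2-\langle u,g\rangle$ therefore tends to the corresponding one-sided derivative of $\psi$ at $t^*$ whenever $t$ approaches a point $t^*$ from one side.

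Assume that the bisection generates infinitely many intervals $[a_j,b_j]$, with common point $t^*$. One of the following cases occurs for infinitely many $j$.

\emph{Case 1:} $b_j>t^*$ and $\psi^+(b_j)-\psi^+(t^*)\ge(b_j-t^*)v/4$. Then $\psi(b_j)>0$ for these $j$, and the right derivative of $\psi$ at $t^*$ is at least $v/4$.

\emph{Case 2:} $a_j<t^*$ and $\psi^+(t^*)-\psi^+(a_j)\ge(t^*-a_j)v/4$. Then $\psi$ is positive near $t^*$, and its left derivative at $t^*$ is at least $v/4$.

For large such $j$, the point $b_j$ in Case 1, or $a_j$ in Case 2, is a visited midpoint that satisfies \eqref{eq:bis}. This contradiction proves termination. The returned cut satisfies
\[
  \langle u,g\rangle+\varphi(x)-\varphi(y(t))-t\langle u,g\rangle<(1-t)v/2+tv/2=v/2
\]
as well as $\langle u,g\rangle+t^2\|g\|^2/4<3v/4$. These two inequalities give \eqref{eq:cut}.

Now let the data be definable. Let $S$ be the set of $t\in(0,1)$ at which $\psi$ is positive and has a positive derivative. Call $t\in(0,1)$ \emph{exceptional} if it is a boundary point of $S$, or $\psi'(t)$ does not exist, or $\psi'(t)\ne v/2-\langle u,g\rangle$ for some cut at $t$. There are finitely many such points by (D1) and Lemma~\ref{lem:chain}, applied on a compact neighborhood of the curve. By (D4), their number is bounded independently of $(x,g,v)$.

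Consider an unsuccessful midpoint $t$. If $t$ is exceptional, or if both open halves contain an exceptional point, then the number of exceptional points in the open current interval decreases. Otherwise $t\notin S$, and one open half is disjoint from $S$. On this half $\psi^+$ is nonincreasing, so the mean slope at least doubles. The mean slope stays between $v/4$ and $v/2+G^2$, and the bound follows.
\end{proof}

We can now state the method. Steps (S1), (S3) and (S7) come from \cite[Algorithm 3.3]{KL}; the threshold in (S3) is new.

\begin{algorithm}[Nonmonotone Subgradient Method with Null Steps]\label{alg}
Choose $x^0\in\M$, $0<\tau_{\min}\le\tau_{\max}$, $\sigma,\beta\in(0,1)$, $\pmin\in(0,1]$ and $\mu>0$. Set $\Rv_0:=\varphi(x^0)$ and $k:=0$.
\begin{enumerate}[label=(S\arabic*),itemsep=2pt]
\item Choose $w^k\in\dM\varphi(x^k)$, a direction $d^k$ satisfying \eqref{eq:dir}, and $\tau\in[\tau_{\min},\tau_{\max}]$. Set $(g,\alpha):=(w^k,0)$.
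\item Set $v:=\|g\|^2+\alpha$. If $v=0$, stop.
\item \emph{Backtracking.} While $\tau\|w^k\|^2\ge\mu v$, do the following: if \eqref{eq:armijo} holds, set $\xi^k:=\tau d^k$ and go to (S6); otherwise replace $\tau$ by $\beta\tau$.
\item If $\varphi(\retr_{x^k}(-g))\le\Rv_k-v/4$, set $\xi^k:=-g$ and go to (S6).
\item \emph{Null step.} Compute a cut $(u,\gamma)$ by bisection. Replace $(g,\alpha)$ by a minimizer of $W(g',\alpha'):=\frac12\|g'\|^2+\alpha'$ on the segment between $(g,\alpha)$ and $(u,\gamma)$. Go to (S2).
\item \emph{Optional probe.} Choose $\zeta^k\in T_{x^k}\M$, and replace $\xi^k$ by $\zeta^k$ if
\[
  \varphi(\retr_{x^k}(\zeta^k))+\tfrac14\|\zeta^k\|^2\le\varphi(\retr_{x^k}(\xi^k)).
\]
\item Set $x^{k+1}:=\retr_{x^k}(\xi^k)$ and $v_k:=v$. Choose $p_{k+1}\in[\pmin,1]$, set
\begin{equation}\label{eq:mean}
  \Rv_{k+1}:=(1-p_{k+1})\Rv_k+p_{k+1}\varphi(x^{k+1}),
\end{equation}
increase $k$ by one and go to (S1).
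\end{enumerate}
\end{algorithm}

The subproblem in (S5) is a quadratic in one variable, and only one pair $(g,\alpha)$ is stored. Since $\varphi(x^{k+1})\le\Rv_k$, we have $\varphi(x^{k+1})\le\Rv_{k+1}\le\Rv_k$. In particular, \eqref{eq:fail} holds whenever (S5) is reached. We write
\[
  \Delta_k:=\Rv_k-\Rv_{k+1}=p_{k+1}\big(\Rv_k-\varphi(x^{k+1})\big).
\]

\begin{lemma}\label{lem:basic}
Algorithm~\ref{alg} has the following properties.
\begin{enumerate}[label=(\alph*)]
\item During iteration $k$, the pair $(g,\alpha)$ is a certificate at $x^k$. After $j\ge1$ null steps, its size is at most $256G^2/j$.
\item There is $c_0>0$ such that $\Delta_k\ge c_0\max\{v_k,\|\xi^k\|^2\}$ for every completed iteration.
\item Let $\varphi$ be upper-$\Ct$ near $x^*$. There are $c_1,\underline\tau>0$ such that every iteration with $x^k$ near $x^*$ has finitely many null steps and, if completed, satisfies $\Delta_k\ge c_1\|w^k\|^2$. The number $\underline\tau$ does not depend on $\mu$. If $\mu\le\underline\tau$, such an iteration never reaches {\rm(S4)}.
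\end{enumerate}
\end{lemma}

\begin{proof}
(a) The value $W=W(g,\alpha)$ does not increase, and $W\le v\le2W\le\|w^k\|^2\le G^2$. Thus $\|g\|\le\|w^k\|$, Lemma~\ref{lem:bis} applies, and $(g,\alpha)$ remains a certificate. By \eqref{eq:cut}, the next value $W_+$ satisfies, for all $\lambda\in[0,1]$,
\[
  W_+\le W+\lambda\big(\langle u,g\rangle+\gamma-v\big)+\tfrac12\lambda^2\|u-g\|^2
  \le W-\tfrac14\lambda v+2\lambda^2G^2 .
\]
The choice $\lambda=v/(16G^2)$ gives $W_+\le W-W^2/(128G^2)$. Hence $1/W$ increases by at least $1/(128G^2)$ in each null step.

(b) A step accepted in (S3) satisfies, by \eqref{eq:dir},
\begin{equation}\label{eq:dec}
  \Rv_k-\varphi(\retr_{x^k}(\xi^k))\ge\sigma a\tau\|d^k\|^2
  \ge\sigma a\max\big\{\|\xi^k\|^2/\tau_{\max},\ \tau\|w^k\|^2/b^2\big\},
\end{equation}
and $\tau\|w^k\|^2\ge\mu v_k$. For a step accepted in (S4), the left-hand side is at least $v_k/4\ge\|\xi^k\|^2/4$. A replacement in (S6) increases the left-hand side by at least $\|\zeta^k\|^2/4$.

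(c) By \eqref{eq:upper} and \eqref{eq:retr}, there is $\tilde\kappa>0$ such that
\[
  \varphi(\retr_x(\xi))\le\varphi(x)+\langle w,\xi\rangle+\tilde\kappa\|\xi\|^2
\]
for $x$ near $x^*$, $w\in\dM\varphi(x)$ and small $\xi$. In view of \eqref{eq:dir} and $\|d^k\|\le G/a$, there is $\hat\tau>0$ such that \eqref{eq:armijo} holds whenever $\tau\le\hat\tau$ and $x^k$ is near $x^*$. Thus $\tau\ge\underline\tau:=\min\{\tau_{\min},\beta\hat\tau\}$ throughout the iteration. Step (S4) can only be reached if
\[
  \underline\tau\|w^k\|^2<\mu v\le\mu\|w^k\|^2 .
\]
All claims now follow from (a), (b) and \eqref{eq:dec}.
\end{proof}

Consequently, for an upper-$\Ct$ function, small $\mu$ and no probing, Algorithm~\ref{alg} locally coincides with the method of \cite{KL}.

\begin{theorem}\label{thm:global}
Algorithm~\ref{alg} stops at a stationary point, or performs infinitely many null steps at a Clarke stationary point, or generates an infinite sequence $\{x^k\}$. In the last case, let $x^*$ be an accumulation point. Then $\Rv_k\downarrow\varphi(x^*)$, $\varphi(x^k)\to\varphi(x^*)$ and $v_k\to0$. The point $x^*$ is Clarke stationary, and it is stationary if $\varphi$ is upper-$\Ct$ near $x^*$.
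\end{theorem}

\begin{proof}
A null step strictly decreases $W$, so the new cut receives a positive weight. If $g\ne0$, then $\gamma>0$ and the new size is positive. If $g=0$, then $\alpha>0$ and $u\in\dM\varphi(x^k)$, so the new size can vanish only if $u=0$. Hence the method stops only at stationary points. The claim on infinitely many null steps follows from Lemmas~\ref{lem:basic}(a) and~\ref{lem:ambient}(b).

In the last case, the monotone sequence $\Rv_k\ge\varphi(x^k)$ is bounded below by $\varphi(x^*)$. Thus $\Delta_k\to0$. Since $0\le\Rv_k-\varphi(x^{k+1})\le\Delta_k/\pmin$, the sequences $\{\Rv_k\}$ and $\{\varphi(x^k)\}$ have the same limit, which is $\varphi(x^*)$. The remaining assertions follow from Lemma~\ref{lem:basic}(b),(c), Lemma~\ref{lem:ambient}(b) and the closedness of the graph of $\dM\varphi$.
\end{proof}

\section{Convergence under a Kurdyka--{\L}ojasiewicz Inequality for Aggregates}\label{sec:kl}

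To control the length of the sequence, we need a lower bound for the size of a certificate. A first guess is an inequality of the form $\chi'(\varphi(z)-\varphi(x^*))(\|\bar w\|+s)\ge1$. It fails for $\varphi=|\cdot|$ and $x^*=0$. Indeed, the points $y_{1,2}=\pm z$ with equal weights give $\bar w=0$ and $s=\sqrt2\,|z|$, whereas $t\chi'(t)\le\chi(t)\to0$. The inequality becomes true if the function value is replaced by the model value $\ell$.

\begin{theorem}\label{thm:kl}
Let $h:\X\to\overline\R$ be lower semicontinuous and definable. Let $D$ be a compact definable set on which $h$ is finite and $L$-Lipschitz, and let $c\in\R$. Then there is a desingularization function $\chi_0$ on some interval $[0,\eta_0]$ such that
\begin{equation}\label{eq:klagg}
  \chi_0'(\ell-c)\,\big(\|\bar w+n\|+s\big)\ge1
\end{equation}
whenever $z\in D$, $n\in N_D(z)$, and $(\ell,\bar w,s)$ is an aggregate of $h$ at $z$ with $0<\ell-c<\eta_0$ and
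\begin{equation}\label{eq:adm}
  y_i\in D,\qquad w_i\in\conv\partial h(y_i),\qquad \|w_i\|\le L .
\end{equation}
If $h$ and $D$ are globally subanalytic, then $\chi_0$ has some exponent $\theta_0\in(0,1]$.
\end{theorem}

\begin{proof}
For fixed $z$, the triple $(\ell,\bar w,s^2)$ is a convex combination of points of $\R\times\X\times\R$. By Carath\'eodory's theorem, it suffices to consider aggregates with $m:=\dim\X+3$ terms. Write $\lambda_i=\nu_i^2$ with $\nu_i\ge0$. The admissible tuples $(z,n,(y_i,w_i,\nu_i)_{i\le m})$ then form a definable set. Put $\varepsilon:=\|\bar w+n\|+s$.

By (D1), either no small $t>0$ is a value of $\ell-c$, and there is nothing to prove, or every small $t>0$ is. In the latter case, let $\omega(t)$ be the infimum of $\varepsilon$ over the tuples with $\ell=c+t$. By (D3), there is a definable curve of tuples on an interval $(0,\eta_0)$ with
\[
  \ell(t)=c+t,\qquad \varepsilon(t)\le\omega(t)+t .
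\]
After decreasing $\eta_0$, all coordinates of this curve are $\mathcal C^1$ and monotone. By Lemma~\ref{lem:chain}, applied to $h$ and to $\delta_D$, we may also assume that
\[
  (h\circ y_i)'=\langle w_i,\dot y_i\rangle,\qquad \langle n,\dot z\rangle=0\qquad\text{on }(0,\eta_0).
\]
Let $F_i:=h(y_i)+\langle w_i,z-y_i\rangle$. The terms containing $\dot y_i$ cancel in its derivative, so that
\[
  \dot F_i=\langle w_i,\dot z\rangle+\langle\dot w_i,z-y_i\rangle .
\]
We differentiate $\ell=\sum_i\nu_i^2F_i$ and use $\sum_i\nu_i\dot\nu_i=0$ to obtain
\[
  1=\langle\bar w+n,\dot z\rangle+\sum_i\nu_i^2\langle\dot w_i,z-y_i\rangle
    +2\sum_i\nu_i\dot\nu_i\big(F_i-h(z)\big).
\]
Here $\nu_i\le1$, $\nu_i\|z-y_i\|\le s$ and $|F_i-h(z)|\le2L\|z-y_i\|$. Consequently,
\begin{equation}\label{eq:speed}
  1\le\big(\omega(t)+t\big)M(t),\qquad
  M:=\|\dot z\|+\sum_i\|\dot w_i\|+4L\sum_i|\dot\nu_i| .
\end{equation}

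The coordinates of $z$, $w_i$ and $\nu_i$ are bounded and monotone, so $M$ is integrable. It is also continuous and definable, hence monotone after decreasing $\eta_0$. If it is nondecreasing, we decrease $\eta_0$ again and replace $M$ by a constant upper bound. Thus we may assume that $M$ is positive and nonincreasing. For sufficiently small $\eta_0$, we get $tM(t)\le\int_0^tM\le1/2$, and \eqref{eq:speed} yields $2M(t)\omega(t)\ge1$. Therefore $\chi_0(t):=2\int_0^tM$ satisfies \eqref{eq:klagg}. In the subanalytic case, (D5) and integrability give $M(t)=O(t^{\theta_0-1})$ for some $\theta_0\in(0,1]$.
\end{proof}

We will use the theorem in the following form, which permits an error in the model value.

\begin{corollary}\label{cor:kl}
In the setting of Theorem~\ref{thm:kl}, let $C>0$. There is a desingularization function $\chi$ on some interval $[0,\eta]$ with the following property. Suppose that $r\in(0,\eta)$, $v\ge0$, $z\in D$, $n\in N_D(z)$, and that an aggregate at $z$ satisfies \eqref{eq:adm} and
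\[
  \|\bar w+n\|+s\le C\sqrt v,\qquad r-Cv\le\ell-c\le r+C\sqrt v .
\]
Then $\chi'(r)\sqrt v\ge1$. If $\chi_0$ has exponent $\theta_0$, then $\chi$ has exponent $\min\{\theta_0,1/2\}$.
\end{corollary}

\begin{proof}
Choose $\eta>0$ with $\eta+\sqrt{C\eta/2}<\eta_0$ and define
\begin{equation}\label{eq:chi}
  \chi(r):=2C\chi_0(r/2)+2\sqrt{2Cr},\quad\text{so that}\quad
  \chi'(r)=C\chi_0'(r/2)+\sqrt{2C/r}.
\end{equation}
If $Cv\ge r/2$, the second summand gives the claim. Otherwise $r/2<\ell-c<\eta_0$. Then \eqref{eq:klagg} and the monotonicity of $\chi_0'$ imply $C\chi_0'(r/2)\sqrt v\ge1$.
\end{proof}

\begin{proposition}\label{prop:cert}
Suppose that $\Phi$ is definable near $x^*$, or that $\varphi$ is lower-$\Ct$ near $x^*$ and $\Phi$ has the KL property at $x^*$. Then there is a desingularization function $\chi$ such that
\begin{equation}\label{eq:klcert}
  \chi'\big(\varphi(x)-\varphi(x^*)\big)\sqrt v\ge1
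\end{equation}
for every certificate of size $v$ at any $x\in\M$ near $x^*$ with $\varphi(x)>\varphi(x^*)$. If $\Phi$ is subanalytic near $x^*$, then $\chi$ has some exponent $\theta\in(0,1/2]$. In the lower-$\Ct$ case, a KL exponent $\theta_0$ gives the exponent $\min\{\theta_0,1/2\}$.
\end{proposition}

\begin{proof}
Put $r:=\varphi(x)-\varphi(x^*)$, which is small for $x$ near $x^*$.

In the definable case, take a small closed ball $B$ around $x^*$ and set $D:=\M\cap B$, $h:=\Phi+\delta_B$ and $c:=\varphi(x^*)$. Apply Lemma~\ref{lem:ambient}(a) with $V:=\M\cap\operatorname{int}B$. On $V$ we have $\dM\varphi\subseteq\partial h$, so \eqref{eq:adm} holds for a suitable $L$. The vector $n:=P_x\bar w-\bar w$ belongs to $N_D(x)$. Thus \eqref{eq:klcert} follows from \eqref{eq:ambient} and Corollary~\ref{cor:kl}.

In the lower-$\Ct$ case we use a proximal point argument, in the spirit of \cite{ASSS}. Let $V\subseteq\M$ be a compact neighborhood of $x^*$ on which \eqref{eq:lower} and the KL inequality hold, the latter with the function $\chi_0$. Take the aggregate from Lemma~\ref{lem:ambient}(a) and average \eqref{eq:lower}. By \eqref{eq:normal} and \eqref{eq:ambient}, there is a constant $C_1>0$ such that, for all $z\in V$,
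\begin{equation}\label{eq:approxmin}
\begin{aligned}
  \varphi(z)&\ge\ell+\langle\bar w,z-x\rangle-2\kappa\|z-x\|^2-2\kappa s^2\\
  &\ge\varphi(x)-C_1\big(v+\|z-x\|^2\big).
\end{aligned}
\end{equation}
Let $z$ minimize $\varphi+2C_1\|\cdot-x\|^2$ over $V$. Comparing $z$ with $x$ and using \eqref{eq:approxmin}, we get
\[
  \|z-x\|^2\le v,\qquad \varphi(x)-2C_1v\le\varphi(z)\le\varphi(x).
\]
Put $C:=4C_1$ and suppose that $Cv<r/2$. For $x$ near $x^*$, the point $z$ is then interior to $V$ relative to $\M$, so $\dist(0,\partial\Phi(z))\le C\sqrt v$. Moreover, $r/2\le\varphi(z)-\varphi(x^*)\le r$. The KL inequality at $z$ gives $C\chi_0'(r/2)\sqrt v\ge1$. Hence the function in \eqref{eq:chi} satisfies \eqref{eq:klcert}, both in this case and when $Cv\ge r/2$.
\end{proof}

The next lemma turns such inequalities into convergence. As in \cite{QTPQ}, we distinguish whether the function value is close to the reference value. The threshold used here allows a short proof.

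\begin{lemma}\label{lem:conv}
Let sequences $\{x^k\}$ and $\{\Rv_k\}$ satisfy $\varphi(x^{k+1})\le\Rv_k$ and \eqref{eq:mean}. Let $x^*$ be an accumulation point with $\Rv_k\to\varphi(x^*)$. Suppose that there are $C>0$, a neighborhood $U$ of $x^*$ and a desingularization function $\chi$ such that, for all large $k$ with $x^k\in U$,
\begin{align}
  \|x^{k+1}-x^k\|&\le C\sqrt{\Delta_k},\label{eq:H1}\\
  \chi'\big(\varphi(x^k)-\varphi(x^*)\big)\sqrt{\Delta_k}&\ge1\quad\text{if }\varphi(x^k)>\varphi(x^*).\label{eq:H2}
\end{align}
Then $\sum_k\|x^{k+1}-x^k\|<\infty$ and $x^k\to x^*$. If $\chi$ has exponent $\theta=1/2$, then $\{\Rv_k\}$ and $\{x^k\}$ converge R-linearly. If it has exponent $\theta<1/2$, then
\begin{equation}\label{eq:rates}
  \Rv_k-\varphi(x^*)=O\big(k^{-\frac1{1-2\theta}}\big),\qquad
  \|x^k-x^*\|=O\big(k^{-\frac\theta{1-2\theta}}\big).
\end{equation}
\end{lemma}

\begin{proof}
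Put $r_k:=\Rv_k-\varphi(x^*)\downarrow0$ and $e_k:=\varphi(x^k)-\varphi(x^*)\le r_k$. Define
\[
  q:=\frac{1-\pmin}{1-\pmin/2}<1,\qquad
  E_k:=2\chi(r_k/2)+\frac{\sqrt{r_{k-1}}}{1-\sqrt q}.
\]
Both summands of $E_k$ decrease to zero. We claim that
\begin{equation}\label{eq:tele}
  \sqrt{\Delta_k}\le E_k-E_{k+1}\qquad\text{for all large $k$ with }x^k\in U .
\end{equation}
This is clear if $r_k=0$, so let $r_k>0$.

\emph{Case 1:} $e_k\ge r_k/2$. By \eqref{eq:H2}, we have $\chi'(r_k/2)\sqrt{\Delta_k}\ge1$. Concavity gives
\[
  \sqrt{\Delta_k}\le\chi'(r_k/2)(r_k-r_{k+1})\le2\chi(r_k/2)-2\chi(r_{k+1}/2).
\]

\emph{Case 2:} $e_k<r_k/2$. Since $r_k\le(1-\pmin)r_{k-1}+\pmin e_k$, we get $r_k\le qr_{k-1}$. Therefore
\[
  \sqrt{\Delta_k}\le\sqrt{r_{k-1}}\le\frac{\sqrt{r_{k-1}}-\sqrt{r_k}}{1-\sqrt q}.
\]

This proves \eqref{eq:tele}. Let $U$ contain all feasible points within distance $\rho>0$ of $x^*$. Choose a large $k_0$ with $\|x^{k_0}-x^*\|+CE_{k_0}<\rho$. By induction, \eqref{eq:H1} and \eqref{eq:tele} keep all later iterates in $U$. Summation then shows that the sequence has finite length and that $\|x^k-x^*\|\le CE_k$ for $k\ge k_0$.

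Let $\chi$ have exponent $\theta\le1/2$. Then $E_k=O(r_{k-1}^\theta)$, so it suffices to estimate $r_k$. We may assume that $0<r_k\le1$ for all large $k$. In Case 1, $\Delta_k$ is at least a constant multiple of $r_k^{2-2\theta}$. In Case 2, $\Delta_{k-1}\ge(1-q)r_{k-1}$. Hence, for some $c>0$ and all large $k$,
\[
  r_{k-1}-r_{k+1}\ge c\,r_{k+1}^{2-2\theta}.
\]
For $\theta=1/2$ this is linear convergence. Otherwise let $\vartheta:=1-2\theta$. If $r_{k-1}\le2r_{k+1}$, then
\[
  r_{k+1}^{-\vartheta}-r_{k-1}^{-\vartheta}\ge\vartheta\,r_{k-1}^{-\vartheta-1}(r_{k-1}-r_{k+1})\ge\vartheta c\,2^{-\vartheta-1}.
\]
If $r_{k-1}>2r_{k+1}$, the left-hand side is at least $2^\vartheta-1$. Thus $r_k^{-\vartheta}$ grows at least linearly, and \eqref{eq:rates} follows.
\end{proof}

We are ready to prove the main theorem. We speak of \emph{dense probing} if (S6) is executed in every iteration with $\zeta^k=P_{x^k}z^k$, where $\{z^k\}$ is dense in the unit ball of $\X$. Dense sets of trial steps are a familiar device for strengthening stationarity, see \cite{AD,BH}.

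\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:main} hold, and let Algorithm~\ref{alg} generate an infinite sequence $\{x^k\}$ with an accumulation point $x^*$. Suppose that one of the following conditions is satisfied:
\begin{enumerate}[label=(\Alph*),itemsep=0pt]
\item $\Phi$ is definable near $x^*$ in some o-minimal structure;
\item $\varphi$ is upper-$\Ct$ or lower-$\Ct$ near $x^*$, and $\Phi$ has the KL property at $x^*$.
\end{enumerate}
Then the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item We have $\sum_k\|x^{k+1}-x^k\|<\infty$ and $x^k\to x^*$.
\item The limit is Clarke stationary, and it is stationary in case (B). With dense probing, it is Fr\'echet stationary in both cases.
\item Suppose that $\Phi$ is subanalytic near $x^*$, or that (B) holds with KL exponent $\theta_0$. Then there is $\theta\in(0,1/2]$, equal to $\min\{\theta_0,1/2\}$ in the second case, with the following property. If $\theta=1/2$, then $\{\Rv_k\}$ and $\{x^k\}$ converge R-linearly. If $\theta<1/2$, then \eqref{eq:rates} holds.
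\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:global}, $\Rv_k\to\varphi(x^*)$. Lemma~\ref{lem:basic}(b) shows that $\{\xi^k\}$ is bounded, and together with \eqref{eq:retr} it gives \eqref{eq:H1}. In the upper-$\Ct$ case, \eqref{eq:H2} follows from the KL inequality, Lemma~\ref{lem:basic}(c) and $w^k\in\partial\Phi(x^k)$. In the other cases, it follows from Proposition~\ref{prop:cert} and $\Delta_k\ge c_0v_k$. In each case $\chi$ is only multiplied by a constant. Lemma~\ref{lem:conv} now proves (a) and (c).

Theorem~\ref{thm:global} gives Clarke stationarity, and stationarity in the upper-$\Ct$ case. In the lower-$\Ct$ case, we pass to the limit in \eqref{eq:approxmin} with $x=x^k$ and $v=v_k$. This yields $\varphi(z)\ge\varphi(x^*)-C_1\|z-x^*\|^2$ on $V$, so $0\in\hat\partial\Phi(x^*)$.

Finally, assume dense probing. Whether or not the probe is accepted, we have
\[
  \varphi(x^{k+1})\le\varphi(\retr_{x^k}(\zeta^k))+\tfrac14\|\zeta^k\|^2 .
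\]
Since the whole sequence converges to $x^*$, every $\zeta\in T_{x^*}\M$ with $\|\zeta\|\le1$ is an accumulation point of $\{\zeta^k\}$. Hence $\varphi(x^*)\le\varphi(\retr_{x^*}(\zeta))+\|\zeta\|^2/4$ for all such $\zeta$. As $\retr_{x^*}$ is a local diffeomorphism at $0$, this implies $0\in\hat\partial\Phi(x^*)$.
\end{proof}

The upper-$\Ct$ part of case (B) gives the conclusions of \cite[Theorems 4.4 and 4.5]{KL}, for every $\mu>0$. Example~\ref{ex:jam} shows that part (b) fails for the original method in case (A) and in the lower-$\Ct$ case.

The rates above count iterations. The following bound also counts the null steps and the bisections.

\begin{proposition}\label{prop:cost}
In the situation of Theorem~\ref{thm:main}, let $\varphi$, $\M$ and $\retr$ be semialgebraic, and let \eqref{eq:klcert} hold with exponent $\theta\le1/2$. As $\varepsilon\downarrow0$, the method reaches an iterate with $\varphi(x^k)\le\varphi(x^*)+\varepsilon$ after
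\[
  O\big(\varepsilon^{-(3-4\theta)}\log^2(1/\varepsilon)\big)
\]
evaluations of function values and subgradients.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:conv}, $O(\varepsilon^{2\theta-1}\log(1/\varepsilon))$ iterations suffice. Discard the fixed number of initial iterations in which $x^k$ is not yet near $x^*$. Until the target is reached, \eqref{eq:klcert} shows that all certificates have size $v\ge c\,\varepsilon^{2-2\theta}$ for some $c>0$. Each iteration therefore has $O(\log(1/\varepsilon))$ backtracking steps and, by Lemma~\ref{lem:basic}(a), $O(\varepsilon^{2\theta-2})$ null steps. By Lemma~\ref{lem:bis}, each null step costs $O(\log(1/\varepsilon))$ evaluations.
\end{proof}

The power $3-4\theta$ agrees with the one obtained by D\'iaz and Grimmer \cite{DG} for the proximal bundle method with constant parameter on \emph{convex} Lipschitz functions with growth of order $1/\theta$. Our constant, however, depends on the run.

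\section{Applications}\label{sec:app}

Theorem~\ref{thm:main} applies directly to robust versions of the problems in \cite{KL}, such as
\[
  \sum_j\min_t\|x_t-y_j\|\qquad\text{and}\qquad\sum_{i<j}\big|\,\|x_i-x_j\|-\delta_{ij}\big|
\]
on products of Euclidean spaces, spheres, Stiefel or Grassmann manifolds. These problems are semialgebraic, and in general their objectives are neither upper-$\Ct$ nor lower-$\Ct$. We now give three further consequences of the analysis.

\subsection{Linear Convergence for Min-Max Functions}

For piecewise smooth objectives, the exponent in \eqref{eq:klcert} is generically $1/2$, and definability is not needed. The proof passes to a weighted sum of the pieces, as is done for maxima of polynomials in \cite{LMP}.

\begin{theorem}\label{thm:generic}
Let $f_1,\dots,f_m$ be $\Ct$ functions on $\X$, let $I_1,\dots,I_N$ be nonempty subsets of $\{1,\dots,m\}$, and consider
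\[
  \varphi(x)=\langle e,x\rangle+\min_{i}\max_{j\in I_i}\big(f_j(x)+c_j\big).
\]
For almost every $(e,c)\in\X\times\R^m$, every infinite sequence generated by Algorithm~\ref{alg} that has an accumulation point converges R-linearly.
\end{theorem}

\begin{proof}
The function $\varphi$ is semismooth. Put $F_j:=f_j+c_j+\langle e,\cdot\rangle$ and define
\[
  \Lambda(x,\nu):=\sum_j\nu_j^2F_j(x)\qquad\text{on }\M\times\mathbb S^{m-1}.
\]
We first show that, for almost every $(e,c)$, all critical points of $\Lambda$ are nondegenerate. Fix the support $I$ of $\nu$. The substitution $\lambda_j=\nu_j^2$, $j\in I$, is a local diffeomorphism onto the relative interior of a simplex. It turns the restriction of $\Lambda$ into a fixed $\Ct$ function plus the linear function $\langle e,x\rangle+\sum_{j\in I}c_j\lambda_j$. By Sard's theorem, for almost every $(e,(c_j)_{j\in I})$ this restriction has only nondegenerate critical points \cite[Section 1.7]{GP}, and hence at most countably many. At such a point, the full Hessian of $\Lambda$ is block diagonal, with additional entries $2(F_j(x)-\Lambda(x,\nu))$ for $j\notin I$. These are all nonzero if each $c_j$, $j\notin I$, avoids a countable set. Fubini's theorem gives the claim.

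Fix such $(e,c)$ and an accumulation point $x^*$. On a neighborhood of the compact set $Z:=\{(x^*,\nu)\mid\Lambda(x^*,\nu)=\varphi(x^*)\}$, we have
\begin{equation}\label{eq:morse}
  \Lambda-\varphi(x^*)\le C\|\grad\Lambda\|^2 ,
\end{equation}
because each point of $Z$ is either noncritical or nondegenerate.

Consider a certificate of size $v$ at a point $x$ near $x^*$, and the aggregate from Lemma~\ref{lem:ambient}(a). Every subgradient of $\varphi$ at $y$ is a convex combination of gradients $\nabla F_j(y)$ with $F_j(y)=\varphi(y)$, see \cite[Proposition 4.3.1]{Sch}. After splitting terms, we may therefore assume that $w_i=P_{y_i}\nabla F_{j(i)}(y_i)$ and $F_{j(i)}(y_i)=\varphi(y_i)$. Put $\nu_j^2:=\sum_{i:\,j(i)=j}\lambda_i$. Taylor's theorem and \eqref{eq:normal} give
\[
  |\Lambda(x,\nu)-\ell|=O(s^2),\qquad \|\grad_x\Lambda(x,\nu)-P_x\bar w\|=O(s).
\]
Moreover, $\grad_\nu\Lambda$ is the projection of $\big(2\nu_j(F_j(x)-\varphi(x))\big)_j$ onto $\nu^\perp$. Hence
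\[
  \|\grad_\nu\Lambda(x,\nu)\|^2\le4\sum_i\lambda_i|F_{j(i)}(x)-\varphi(x)|^2=O(s^2).
\]
If $v$ is below a fixed threshold and $x$ is near $x^*$, then $(x,\nu)$ is near $Z$. In this case, \eqref{eq:ambient} and \eqref{eq:morse} yield $\varphi(x)-\varphi(x^*)\le C'v$. For $v$ above the threshold, this estimate holds after enlarging $C'$. Thus \eqref{eq:klcert} holds with exponent $1/2$, and Lemma~\ref{lem:conv} applies as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Projected Subgradient Methods on Closed Sets}

Let $D\subseteq\X$ be closed and let $\varphi$ be upper-$\Ct$. The method in \cite[Algorithm 3.2]{KKL} chooses $w^k\in\partial_C\varphi(x^k)$ and a projection $x^{k+1}$ of $x^k-\tau_kw^k$ onto $D$. The stepsize $\tau_k\le\tau_{\max}$ is found by backtracking until
\[
  \varphi(x^{k+1})\le\Rv_k+\sigma\langle w^k,x^{k+1}-x^k\rangle ,
\]
and $\Rv_k$ is updated by \eqref{eq:mean}. By \cite[Proposition 3.1 and Theorem 3.5]{KKL}, every accumulation point $x^*$ is proximal critical, $\Rv_k\to\varphi(x^*)$, and $\tau_k$ is bounded away from zero while $x^k$ is near $x^*$. We can add convergence of the whole sequence, with no regularity assumption on $D$.

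\begin{corollary}\label{cor:proj}
Let $\varphi$ and $D$ be definable. Then every infinite sequence of this method that has an accumulation point has finite length and converges. For globally subanalytic data, the rates of Lemma~\ref{lem:conv} hold with some $\theta\in(0,1/2]$.
\end{corollary}

\begin{proof}
Put $\delta_k:=\langle w^k,x^k-x^{k+1}\rangle$. The definition of the projection and the linesearch give
\[
  \|x^{k+1}-x^k\|^2\le2\tau_{\max}\delta_k,\qquad \pmin\sigma\delta_k\le\Delta_k .
\]
This proves \eqref{eq:H1}. Consider the aggregate at $z=x^{k+1}$ consisting of the single pair $(x^k,w^k)$. It has $\ell=\varphi(x^k)-\delta_k$. The vector $n:=(x^k-x^{k+1})/\tau_k-w^k$ lies in $N_D(z)$, and $\|w^k+n\|+s=O(\sqrt{\Delta_k})$ for $x^k$ near $x^*$. Apply Corollary~\ref{cor:kl} with $h=\varphi$, $c=\varphi(x^*)$, $v=\Delta_k$ and the intersection of $D$ with a closed ball around $x^*$. This gives \eqref{eq:H2}, and Lemma~\ref{lem:conv} completes the proof.
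\end{proof}

\subsection{Nonconvex Bundle Methods}

The next result covers monotone iterations with arbitrarily short steps and with cuts retained from earlier iterations. Its hypotheses are modeled on bundle methods of the type in \cite{Mif82}, with a locality measure that dominates the squared distance.

\begin{corollary}\label{cor:bundle}
Let $\varphi:\X\to\R$ be locally Lipschitz and definable, and let $C>0$. Suppose that
\[
  \|x^{k+1}-x^k\|\le Ct_k\|g^k\|,\qquad
  \varphi(x^{k+1})\le\varphi(x^k)-t_k\big(\|g^k\|^2+\alpha_k\big),
\]
where $t_k\ge0$ and $(g^k,\alpha_k)$ is a convex combination of pairs $(w,\gamma)$ with $w\in\partial_C\varphi(y)$ and
\[
  \gamma\ge\max\big\{\varphi(x^k)-\varphi(y)-\langle w,x^k-y\rangle,\ \|y-x^k\|^2/C\big\}.
\]
If all $x^k$ and all trial points $y$ lie in a bounded set, then $\{x^k\}$ has finite length.
\end{corollary}

\begin{proof}
Put $c:=\lim_k\varphi(x^k)$, $r_k:=\varphi(x^k)-c$ and $v_k:=\|g^k\|^2+\alpha_k$. If $r_k=0$, then $t_kv_k=0$ and $x^{k+1}=x^k$. Otherwise we apply Corollary~\ref{cor:kl} with $n=0$ and a large ball $D$. For large $k$ it gives $\chi'(r_k)\sqrt{v_k}\ge1$, and so
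\[
  \|x^{k+1}-x^k\|\le Ct_k\sqrt{v_k}\le C\chi'(r_k)t_kv_k\le C\big(\chi(r_k)-\chi(r_{k+1})\big).
\]
The right-hand side is summable.
\end{proof}

\section{Final Remarks}\label{sec:final}

For definable objectives, convergence of the iterates does not require the upper-$\Ct$ property, provided that short steps are justified by certificates. The relative error condition of the usual KL theory is then replaced by Theorem~\ref{thm:kl}. That inequality rests on two facts: the motion of the trial points cancels in the derivative of a linearization, and bounded definable curves of subgradients have finite length.

Some limitations remain. For a general subanalytic function, we do not claim that the exponent in Theorem~\ref{thm:main} equals the KL exponent of $\Phi$, and it would be useful to know for which functions it does. Dense probing strengthens the stationarity of the limit only asymptotically, and an infinite sequence of null steps certifies only Clarke stationarity. Finally, we have not tested the method numerically.

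\begin{thebibliography}{99}\small

\bibitem{ACPT} F.~J. Arag\'on-Artacho, R. Campoy, P. P\'erez-Aros, and D. Torregrosa-Bel\'en. Nonmonotone subgradient methods based on a local descent lemma. Preprint, 2025.

\bibitem{AO} A. Asl and M.~L. Overton. Analysis of the gradient method with an Armijo--Wolfe line search on a class of non-smooth convex functions. \emph{Optim. Methods Softw.} 35 (2020), 223--242.

\bibitem{ASSS} F. Atenas, C. Sagastiz\'abal, P.~J.~S. Silva, and M. Solodov. A unified analysis of descent sequences in weakly convex optimization, including convergence rates for bundle methods. \emph{SIAM J. Optim.} 33 (2023), 89--115.

\bibitem{ABS} H. Attouch, J. Bolte, and B.~F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.} 137 (2013), 91--129.

\bibitem{AD} C. Audet and J.~E. Dennis, Jr. Mesh adaptive direct search algorithms for constrained optimization. \emph{SIAM J. Optim.} 17 (2006), 188--217.

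\bibitem{BH} A. Beck and N. Hallak. On the convergence to stationary points of deterministic and randomized feasible descent directions methods. \emph{SIAM J. Optim.} 30 (2020), 56--79.

\bibitem{BDL} J. Bolte, A. Daniilidis, and A. Lewis. Tame functions are semismooth. \emph{Math. Program.} 117 (2009), 5--19.

\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.} 18 (2007), 556--572.

\bibitem{BP} J. Bolte and E. Pauwels. Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. \emph{Math. Oper. Res.} 41 (2016), 442--465.

\bibitem{CS} E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

\bibitem{DG} M. D\'iaz and B. Grimmer. Optimal convergence rates for the proximal bundle method. \emph{SIAM J. Optim.} 33 (2023), 424--454.

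\bibitem{DM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84 (1996), 497--540.

\bibitem{GP} V. Guillemin and A. Pollack. \emph{Differential Topology}. Prentice-Hall, 1974.

\bibitem{HNP} N. Hoseini Monjezi, S. Nobakhtian, and M.~R. Pouryayevali. A proximal bundle algorithm for nonsmooth optimization on Riemannian manifolds. \emph{IMA J. Numer. Anal.} 43 (2023), 293--325.

\bibitem{Hos} S. Hosseini. Convergence of nonsmooth descent methods via Kurdyka--{\L}ojasiewicz inequality on Riemannian manifolds. INS Preprint 1523, University of Bonn, 2015, revised 2017.

\bibitem{KKL} C. Kanzow, J. Kr\"uger, and L. Lehmann. Projected subgradient methods for a class of nonsmooth and nonconvex optimization problems. arXiv:2609.02517, 2026.

\bibitem{KL} C. Kanzow and L. Lehmann. A nonmonotone descent method for optimization problems defined by upper-$\Ct$ functions over submanifolds. arXiv:2605.26909, 2026.

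\bibitem{Kiw} K.~C. Kiwiel. \emph{Methods of Descent for Nondifferentiable Optimization}. Lecture Notes in Mathematics 1133, Springer, 1985.

\bibitem{KoL} S. Kong and A.~S. Lewis. The cost of nonconvexity in deterministic nonsmooth optimization. \emph{Math. Oper. Res.} 49 (2024), 2385--2401.

\bibitem{Kur} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier} 48 (1998), 769--783.

\bibitem{LS} L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. Preprint, 2025.

\bibitem{LMP} G. Li, B.~S. Mordukhovich, and T.~S. Pham. New fractional error bounds for polynomial systems with applications to H\"olderian stability in optimization and spectral theory of tensors. \emph{Math. Program.} 153 (2015), 333--362.

\bibitem{LMS} P. Liu, B. Mordukhovich, and H. Shen. Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization. arXiv:2612.26320, 2026.

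\bibitem{LPT} T. Liu, T.~K. Pong, and A. Takeda. A refined convergence analysis of pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection. \emph{Comput. Optim. Appl.} 73 (2019), 69--100.

\bibitem{Mif77} R. Mifflin. Semismooth and semiconvex functions in constrained optimization. \emph{SIAM J. Control Optim.} 15 (1977), 959--972.

\bibitem{Mif82} R. Mifflin. A modification and an extension of Lemar\'echal's algorithm for nonsmooth minimization. \emph{Math. Program. Study} 17 (1982), 77--90.

\bibitem{Noll} D. Noll. Convergence of non-smooth descent methods using the Kurdyka--{\L}ojasiewicz inequality. \emph{J. Optim. Theory Appl.} 160 (2014), 553--572.

\bibitem{QTPQ} Y. Qian, T. Tao, S. Pan, and H. Qi. Convergence of ZH-type nonmonotone descent method for Kurdyka--{\L}ojasiewicz optimization problems. \emph{SIAM J. Optim.} 35 (2025), 1089--1109.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

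\bibitem{Sch} S. Scholtes. \emph{Introduction to Piecewise Differentiable Equations}. Springer, 2012.

\bibitem{SZ} H. Schramm and J. Zowe. A version of the bundle idea for minimizing a nonsmooth function: conceptual idea, convergence analysis, numerical results. \emph{SIAM J. Optim.} 2 (1992), 121--152.

\bibitem{ZH} H. Zhang and W.~W. Hager. A nonmonotone line search technique and its application to unconstrained optimization. \emph{SIAM J. Optim.} 14 (2004), 1043--1056.

\end{thebibliography}

\end{document}
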